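# Conditioning on Open-Ended LLM Responses With the Fewest Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction can expose crowd workers who hand their tasks to a large language model (LLM). The requester draws an LLM response and rewards only the agreement that survives conditioning on it. On open-ended tasks, responses rarely repeat, so exact conditioning is out of reach. We determine, for every LLM, how many questions are needed to separate diligent workers from workers who post-process the LLM's response arbitrarily. The answer is the square root of a quantity we call the *fingerprint dimension*, up to an arbitrarily small shift in the assumed human agreement and factors depending only on that shift. The optimal mechanism uses one LLM sample per question and is information monotone for lazy-reporting strategies. The lower bound holds even if the requester sees the LLM's entire response distribution. For responses with $K$ independent noisy aspects, the answer is $\Theta(K^{\ell/2})$ for an explicit integer $\ell$, although the response space is exponential in $K$.

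## 1 Introduction

Reviews, explanations and other free-form judgments are expensive for people to write and cheap for an LLM to imitate. A requester who pays for them usually has no answer key. Agreement between workers is weak evidence of effort, since two workers who consult the same LLM also agree.

Zhang, Pang, Zhu and Liu [1] address this with the *conditioned correlated agreement (CA) mechanism*. The requester obtains an LLM response $Z$ to each question. Workers gain from agreeing on the same question and lose from agreeing across two questions with the same $Z$. This requires values of $Z$ to repeat. In the peer review application of [1, Appendix F], a response is a vector of $K$ aspects and takes exponentially many values. The authors therefore use a heuristic without guarantees: project the reports away from $Z$ and take their cosine similarity.

*Does conditioning on an open-ended LLM response really take exponentially many questions, and which property of the LLM decides the number?*

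We answer this with **matching upper and lower bounds for each individual LLM**. Colluding workers receive different samples, so they can coordinate only on features that survive resampling. To escape notice, they need features that also look unrelated across questions. The fingerprint dimension $N(\rho)$ measures how well both demands can be met at agreement level $\rho$. We show that about $\sqrt{N(\rho)}$ questions are necessary and sufficient to recognize humans whose agreement beyond the LLM is at least $\rho$ (Theorem 4.3).

The optimal mechanism replaces the test "the two questions have the same $Z$" by similarity in a contrastive embedding, trained on LLM responses alone. Its incentive guarantee is the first-order optimality condition of the training objective. It needs neither the conditional independence assumptions nor the dominance assumption of [1].

As an application, suppose the $K$ aspects are independent and each has correlation $\lambda<1$ under resampling. If $\lambda^{\ell+1}<\rho<\lambda^\ell$, the optimal number of questions is $\Theta(K^{\ell/2})$. The projection heuristic, in contrast, can favor cheaters whenever $\rho<\lambda$, however many questions are asked. We also show that the square-root law fails for strategies that combine the human and LLM signals on one question.

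## 2 Related Work

Our mechanism descends from the bonus/penalty scores of [2, 3]. Gao, Wright and Leyton-Brown [4] show that coordination on cheap signals defeats such scores, and Kong and Schoenebeck [5] propose conditioning on them.

The closest results are those of [1] and of Yu and Zhang [6]. For lazy-reporting strategies, [1] assumes that, given $Z$, two human signals are more dependent than any pair involving a cheap signal. The mechanism of [6] subtracts a report's similarity to the requester's samples. Its guarantee against post-processed responses assumes either mutually independent sources or that post-processing approximately rescales all scores. Neither paper determines the number of questions needed for large response spaces.

Our statistical tools have known origins. Dicker [7] and Kong and Valiant [8] estimate the variance explained by a linear model in dimension $K$ from $O(\sqrt K)$ samples. De, Li, Nadimpalli and Servedio [9] show that detecting truncation of the hypercube by a degree-$\ell$ polynomial threshold function takes $\Theta(K^{\ell/2})$ samples. We follow them in using a U-statistic for the upper bound and a Gaussian random function for the lower bound. The pairing of quadratic tests with Gaussian priors is classical [10]. These results start from a specified function class. Here the workers' function is unrestricted, and the task is to find, for an arbitrary LLM, a test and an attack that match.

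The fingerprint dimension adapts the comparison of local and global correlation in Barak, Raghavendra and Steurer [11], and Lemma 5.1 is a form of their argument. The rounding constant $\gamma_d$ below is that of Briët, de Oliveira Filho and Vallentin [12]. Our training objective is a regularized relative of the Barlow Twins and spectral contrastive losses [13, 14]. Reading a uniform guarantee off its optimality condition follows the idea of the Kiefer–Wolfowitz theorem [15].

## 3 Model

We use the model of [1] with vector-valued reports. Two agents $i$ and $j$ answer the same $m$ i.i.d. questions.

**Signals** Each question has a state $(Y,P)$. The ground truth $Y$ lies in an arbitrary measurable space. The distribution $P$ describes the LLM's response to this question and is supported on a finite set $\mathcal Z$ of any size. Given the state, the following five signals are independent:

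- The full-effort signals $X_i,X_j$ have a common law determined by $Y$. They lie in the unit ball of $\mathbb R^D$.
- The agents' cheap signals $Z_i,Z_j$ and the principal's sample $Z$ have law $P$.

Unit vectors model normalized embeddings, and $D=1$ includes $\pm1$ labels. Several calls, or calls to several models, are covered by letting a response be a tuple.

We identify the *LLM* with the law of $P$. An *environment* is any joint law as above with this marginal. With $h=\mathbb E[X_i\mid Y]$, its **human margin** is
$$V=\mathbb E\,\big\|h-\mathbb E[h\mid P]\big\|^2 .$$
This is the expected inner product of $X_i$ and $X_j$ after centering both given $P$. For $\pm1$ labels and a deterministic LLM, it equals the quantity $I_{\rm TVD}(X_i;X_j\mid Z)$ of [1].

**Strategies** A strategy is a randomized map from $(X_i,Z_i)$ to a report $\hat X_i$ in the unit ball. It is applied independently across questions and agents. Truth-telling is denoted by $\tau$. A *no-effort* strategy is any strategy that depends only on $Z_i$. A *lazy-reporting* strategy tells the truth with probability $p_i<1$ and otherwise follows a no-effort strategy.

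**Principal Information** The principal sees the reports and one sample $Z$ per question. She knows the joint law of two LLM responses to a random question, which involves no human data. She knows nothing else about the environment.

### 3.1 Objectives and Problem Statement

As in [1], a mechanism is *information monotone for lazy-reporting strategies* if a lazy-reporting agent, facing a truthful or lazy-reporting peer, has a strictly lower expected score than under $(\tau,\tau)$.

To detect cheating, realized scores must also be ordered correctly. Let $S$ be agent $i$'s score on a truthful dataset, and let $S'$ be her score on an independent dataset generated by another strategy profile. The AUC of that profile is $\Pr(S>S')+\frac12\Pr(S=S')$.

**Definition 3.1.** A mechanism *separates at level $\rho$* if, in every environment with $V\ge\rho$, the AUC is at least $0.9$ whenever $i$ makes no effort and $j$ is truthful or lazy-reporting. Let $m^*(\rho)$ be the least number of questions for which some mechanism does so.

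**Our goal is to determine $m^*(\rho)$ from the LLM.** For $v:\mathcal Z\to\mathbb R^n$, write
$$\bar v=\mathbb E[v(Z)\mid P],\qquad A_v=\mathbb E[v(Z_i)v(Z_j)^\top]=\mathbb E[\bar v\bar v^\top],\qquad C_v=\mathbb E[v(Z)v(Z)^\top].$$
Then $0\preceq A_v\preceq C_v$. If $Z'$ is a response to an independent question,
$$\operatorname{tr}A_v=\mathbb E\langle v(Z_i),v(Z_j)\rangle,\qquad \|C_v\|_F^2=\mathbb E\langle v(Z),v(Z')\rangle^2 .$$
The first quantity measures how well $v$ is reproduced on the same question. The second measures how often it collides across questions.

**Definition 3.2.** For $0<\rho\le1$, the *fingerprint dimension* of the LLM is
$$N(\rho)=\max\big\{\|C_v\|_F^{-2}\;:\;\operatorname{tr}A_v\ge\rho,\ \ \|v(z)\|\le1\text{ for all }z\big\},$$
where $v$ may have any dimension.

We have $1\le N(\rho)\le|\mathcal Z|/\rho^2$, because a constant unit vector is feasible and every feasible $C_v$ has trace at least $\rho$ and rank at most $|\mathcal Z|$. The maximum exists because the feasible Gram matrices $(\langle v(z),v(z')\rangle)_{z,z'}$ form a compact set.

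## 4 Our Method

The *kernel CA mechanism* has parameters $\eta,s>0$ and two steps.

**Learn the embedding.** Among maps $\psi$ of any dimension with $\|\psi(z)\|^2\le s$ for all $z$, choose one that maximizes
$$J(\psi)=\operatorname{tr}A_\psi-\tfrac12\|A_\psi\|_F^2-\eta\operatorname{tr}C_\psi .$$
This is a concave quadratic function of the Gram matrix of $\psi$ on a compact convex set, so a maximizer exists.

**Score the reports.** With $q,q'$ indexing questions, agent $i$ receives
$$S_i=\frac1m\sum_q\langle\hat X_{i,q},\hat X_{j,q}\rangle-\frac1{m(m-1)}\sum_{q\ne q'}\langle\psi(Z_q),\psi(Z_{q'})\rangle\,\langle\hat X_{i,q},\hat X_{j,q'}\rangle .$$

In expectation, exact conditioning corresponds to the penalty weight $\mathbf 1[Z_q=Z_{q'}]/\Pr(Z=Z_q)$, which is usually zero on a large response space. The learned weight lets every pair of questions contribute.

### 4.1 Theoretical Insights

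#### 4.1.1 Questions That Suffice

**Theorem 4.1.** Let $0<2\eta<\rho\le1$, $s\ge N(\rho-2\eta)/(2\eta)$ and $m\ge2$. Consider any environment with $V\ge\rho$. If $\nu_i$ is lazy-reporting and $\nu_j$ is truthful or lazy-reporting, then
$$\mathbb E\,S_i(\nu_i,\nu_j)\le\mathbb E\,S_i(\tau,\tau)-(1-p_i)\,\eta/2 .$$
In particular, the mechanism is information monotone for lazy-reporting strategies. Under every strategy profile,
$$\operatorname{Var}S_i\le\frac3{\eta m}+\frac{2s}{\eta m^2}.$$

The proof is in Appendix B.1. Intuitively, suppose a no-effort strategy scored well. Appending it to $\psi$ would increase $J$, unless the existing coordinates were already about as reproducible. The objective also spreads $\psi$ over many directions. Thus $\psi/\sqrt s$ would be a better fingerprint than Definition 3.2 allows.

#### 4.1.2 Questions That Are Necessary

For $G\sim\mathcal N(0,I_d)$, let $\gamma_d=(\mathbb E\|G\|)^2/d$. Then $\gamma_1=2/\pi$, and $\gamma_d\ge1-1/d$ because $\operatorname{Var}\|G\|\le1$.

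**Theorem 4.2.** Let $0<\eta<1$, $0<r\le1$ and $1\le d\le D$. Every LLM has an environment with $V\ge(1-\eta)\gamma_d\,r$ in which the following holds. For every mechanism with $m$ questions, even one that observes $P$, some no-effort strategy used by both agents has
$$\mathrm{AUC}\le\frac12+\frac m\eta\sqrt{\frac d{N(r)}} .$$

The proof is in Appendix B.2. The cheaters report a fixed random projection of the best fingerprint. Their data resemble those of humans whose opinions come from a fresh projection on each question.

Combining the two theorems gives our main result (Appendix B.3).

**Theorem 4.3.** Let $0<2\eta<\rho\le1-2\eta$ and $D\ge1/\eta$. For every LLM,
$$\frac{\eta^{3/2}}4\sqrt{N(\rho+2\eta)}\;\le\;m^*(\rho)\;\le\;\left\lceil\frac{13}{\eta^2}\sqrt{N(\rho-2\eta)}+\frac{480}{\eta^3}\right\rceil .$$
The kernel CA mechanism attains the upper bound, for every $D$, with $s=\eta^3m^2/320$.

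This choice of $s$ requires neither $\rho$ nor $N$. Moreover, up to the stated slack, **one LLM sample per question is as useful as the full response distribution**.

**Remark 4.4.** For small $D$, including binary labels, Theorem 4.2 loses a factor $\gamma_D$ in the level. No lower bound in terms of $N$ can avoid this loss (Appendix B.6).

#### 4.1.3 Strategies Beyond Lazy Reporting

An LLM with $n$ responses has $N(\rho)\le n/\rho^2$, so $O(\sqrt n)$ questions handle lazy-reporting strategies at any fixed level. General strategies can require $\Omega(n)$.

**Proposition 4.5.** For every $n$, there are an LLM with $n$ responses and a binary-label environment $\mathcal E$ with $V=1/4$ such that the following holds. Take any mechanism with scores in $[0,1]$, even one that observes $P$. Suppose that in every environment, no profile's expected score exceeds that of $(\tau,\tau)$ by more than $\epsilon$. Then in $\mathcal E$, truth-telling earns at most $2\epsilon+4m/n$ more in expectation than both agents always reporting $1$.

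The proof is in Appendix B.4.

## 5 Applications

Define the resampling operator on $L^2(Z)$ by $(Tf)(z)=\mathbb E[f(Z_j)\mid Z_i=z]$. It is self-adjoint and $\langle f,Tf\rangle=\mathbb E\bar f^2$, so its eigenvalues lie in $[0,1]$. Let $R(t)$ count the eigenvalues larger than $t$. The numbered statements of this section are proved in Appendix B.5.

**Lemma 5.1.** For $0\le t<\rho$, we have $N(\rho)\le R(t)/(\rho-t)^2$.

Eigenvalues alone do not determine $m^*$. Suppose the LLM returns a question's identifier on 1% of the questions and a blank otherwise. Then $R(t)$ is arbitrarily large. However, for $\rho>0.01$, any feasible $v$ has $\|C_v\|_F\ge0.99\|v(\text{blank})\|^2\ge\rho-0.01$, so $N(\rho)$ is bounded.

### 5.1 Responses With Many Aspects

Let reports have dimension $D=K$. An LLM has *independent aspects* if $P$ is a product of $K$ i.i.d. random distributions on a fixed finite set, such as $\{-1,0,1\}$. Let $\lambda$ be the second largest eigenvalue, with multiplicity, of the resampling operator of one aspect.

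**Corollary 5.2.** Suppose the aspects are independent and $0<\lambda<1$. Fix $\rho$ and an integer $\ell\ge0$ with $\lambda^{\ell+1}<\rho<\lambda^\ell$. As $K\to\infty$,
$$m^*(\rho)=\Theta(K^{\ell/2}).$$

**Sampling noise is what removes the exponential cost.** If the LLM is deterministic on each question and its response is uniform on $\{-1,0,1\}^K$, the one-hot fingerprint gives $N(\rho)=\Theta(3^K)$. Hence $m^*(\rho)=\Theta(3^{K/2})$ for fixed $\rho\in(0,1)$.

The aspects in [1] need not be independent. A polynomial bound survives smooth dependence.

**Corollary 5.3.** Suppose each question has a latent $\xi\sim\mathcal N(0,I_K)$. Let each response be a fixed finite-valued function of $\Psi(\xi)+\sigma\zeta$, where $\Psi$ is 1-Lipschitz and $\zeta$ is fresh standard Gaussian noise. For fixed $\rho\in(0,1)$ and $\sigma>0$, we have $m^*(\rho)=O(K^{1/(\rho\sigma^2)})$.

### 5.2 The Projection Heuristic

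Suppose each question has a uniform vector in $\{\pm1\}^K$, and a response flips each coordinate independently with probability $(1-\sqrt\lambda)/2$. Generate human signals in the same way from an independent vector, with $\rho$ in place of $\lambda$, and normalize them. Then $V=\rho$.

Let both cheaters **cyclically shift the aspects** of their LLM responses and normalize. As $K\to\infty$, the inner product of their reports tends to $\lambda$ in probability. The inner product of either report with $Z/\sqrt K$ has mean zero and variance $O(1/K)$, so the projection has a vanishing effect. The heuristic's expected score therefore tends to $\lambda$ for the cheaters and, by the same argument, to $\rho$ for truthful agents.

If $\rho<\lambda$ and $K$ is large, the heuristic favors the cheaters for every $m$. When $\lambda^2<\rho<\lambda$, the kernel CA mechanism separates with $O(\sqrt K)$ questions.

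## 6 Conclusion

The cost of conditioning on an LLM is the square root of its fingerprint dimension, which can be far smaller than its response space. A bonus/penalty score with a contrastive kernel attains this cost for every LLM. It remains open to find the exact analogue for a fixed small label set, and to handle a principal who cannot sample the workers' model.

## Broader Impact

A low score means that the reports show little agreement beyond the LLM. It does not prove misconduct, since honest workers with a small human margin can also score poorly. The attack in Theorem 4.2 could be misused, but it also tells requesters when a dataset is too small to support a conclusion.

## References

1. Y. Zhang, J. Pang, Z. Zhu, Y. Liu. Evaluating LLM-contaminated crowdsourcing data without ground truth. NeurIPS 2025. arXiv:2506.06991.
2. A. Dasgupta, A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. WWW 2013.
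3. V. Shnayder, A. Agarwal, R. Frongillo, D. Parkes. Informed truthfulness in multi-task peer prediction. EC 2016.
4. X. A. Gao, J. Wright, K. Leyton-Brown. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence*, 2019.
5. Y. Kong, G. Schoenebeck. Eliciting expertise without verification. EC 2018.
6. F.-Y. Yu, Yuang Zhang. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.
7. L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
8. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
9. A. De, H. Li, S. Nadimpalli, R. Servedio. Detecting low-degree truncation. arXiv:2402.08133.
10. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
11. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
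12. J. Briët, F. de Oliveira Filho, F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. ICALP 2010.
13. J. Zbontar, L. Jing, I. Misra, Y. LeCun, S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. ICML 2021.
14. J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS 2021.
15. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

## A Limitations

First, we count only questions answered by the agents. The law of two LLM responses is assumed known, and we do not bound the LLM calls needed to learn it. Training is a convex program over $|\mathcal Z|\times|\mathcal Z|$ matrices. For independent aspects, Appendix B.5 gives an explicit embedding that needs no training.

Second, $Z_i$ must contain everything an agent can use without effort. If agents can read a common question identifier, or obtain identical long responses at temperature zero, then $N$ is huge. Theorem 4.2 then says that every mechanism needs a huge dataset.

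Third, the dependence on $\eta$ is not optimized, and we report no experiments.

## B Proofs

### B.1 Sufficiency

For bounded $\mathbb R^D$-valued functions $g,g'$ of the state $(Y,P)$, define the symmetric bilinear form
$$Q(g,g')=\mathbb E\langle g,g'\rangle-\big\langle\mathbb E[\bar\psi g^\top],\,\mathbb E[\bar\psi g'^\top]\big\rangle_F .$$

**Lemma B.1.** Under the conditions of Theorem 4.1, a maximizer $\psi$ of $J$ satisfies:

1. $A_\psi\preceq I$.
2. $C_\psi\preceq I/(4\eta)$ and $\operatorname{tr}C_\psi\le s$.
3. $Q(\bar u,\bar u)\le\rho-\eta$ for every map $u$ from $\mathcal Z$ to the unit ball of $\mathbb R^D$.

*Proof of Theorem 4.1.* We use only the three properties in the lemma.

**The form $Q$ is positive semidefinite.** Let $g_b$ be a coordinate of $g$ and let $e$ be a unit vector. Since $\bar\psi$ is a function of $P$, Cauchy–Schwarz and property 1 give
$$\big(\mathbb E[\langle e,\bar\psi\rangle g_b]\big)^2\le e^\top A_\psi e\cdot\mathbb E\big[\mathbb E[g_b\mid P]^2\big]\le\mathbb E\big[\mathbb E[g_b\mid P]^2\big].$$
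Maximizing over $e$ and summing over $b$,
$$\|\mathbb E[\bar\psi g^\top]\|_F^2\le\mathbb E\,\|\mathbb E[g\mid P]\|^2.\tag{1}$$
Thus $Q(g,g)\ge\mathbb E\|g-\mathbb E[g\mid P]\|^2\ge0$. In particular, $\|g\|_Q=\sqrt{Q(g,g)}$ is a seminorm, and $S^*:=Q(h,h)\ge V\ge\rho$.

**Bound the expected score.** Let $g_i=\mathbb E[\hat X_i\mid Y,P]$, and define $g_j$ likewise. Given the state, $\hat X_i$, $\hat X_j$ and $Z$ are independent. The bonus therefore has mean $\mathbb E\langle g_i,g_j\rangle$. Since distinct questions are independent, the penalty has mean
$$\big\langle\mathbb E[\psi(Z)\hat X_i^\top],\mathbb E[\psi(Z)\hat X_j^\top]\big\rangle_F=\big\langle\mathbb E[\bar\psi g_i^\top],\mathbb E[\bar\psi g_j^\top]\big\rangle_F .$$
Hence $\mathbb ES_i=Q(g_i,g_j)$, and truth-telling earns $S^*$.

Under a lazy-reporting strategy, $g_i=p_ih+(1-p_i)\bar u_i$, where $u_i(z)$ is the mean no-effort report on response $z$. Property 3 gives $\|\bar u_i\|_Q^2\le S^*-\eta$. The same argument gives $\|g_j\|_Q\le\sqrt{S^*}$. By Cauchy–Schwarz for $Q$,
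$$Q(g_i,g_j)\le\Big(p_i\sqrt{S^*}+(1-p_i)\sqrt{S^*-\eta}\Big)\sqrt{S^*}\le S^*-(1-p_i)\eta/2 .$$

**Bound the variance.** The bonus has variance at most $1/m$. Let $H(q,q')$ be the summand of the penalty. Reports have norm at most one, so property 2 gives
$$\mathbb EH^2\le\|C_\psi\|_F^2\le s/(4\eta).$$
Let $B=\mathbb E[\bar\psi g_j^\top]$, so that $\|B\|_F\le1$ by (1). The mean of $H(q,q')$ given the data of question $q$ is $\psi(Z_q)^\top B\hat X_{i,q}$. Its second moment is at most
$$\mathbb E\|B^\top\psi(Z)\|^2=\operatorname{tr}(B^\top C_\psi B)\le1/(4\eta).$$
The same holds given question $q'$. By convexity, both bounds also hold for the symmetrization of $H$.

An order-two U-statistic has variance at most $4\zeta_1/m+2\zeta_2/(m(m-1))$. Here $\zeta_2$ is the variance of its symmetric kernel, and $\zeta_1$ is the variance of the kernel's conditional mean given one argument. So the penalty has variance at most $1/(\eta m)+s/(\eta m^2)$. Since $\eta<1/2$,
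$$\operatorname{Var}S_i\le\frac2m+\frac2{\eta m}+\frac{2s}{\eta m^2}\le\frac3{\eta m}+\frac{2s}{\eta m^2}.\qquad\square$$

*Proof of Lemma B.1.* Write $A=A_\psi$ and $C=C_\psi$. The constraint gives $\operatorname{tr}C\le s$. We perturb $\psi$ in two ways.

**Shrink one direction.** For a unit vector $e$ and $t\in[0,1]$, the map $\psi_t=(I-tee^\top)^{1/2}\psi$ is feasible, and
$$J(\psi_t)=J(\psi)-t\,e^\top(A-A^2-\eta C)e+O(t^2).$$
Optimality forces $\eta C\preceq A-A^2$. Since $C\succeq0$, all eigenvalues of $A$ lie in $[0,1]$. Since $A-A^2\preceq I/4$, we also have $C\preceq I/(4\eta)$. This proves properties 1 and 2.

The map $v=\psi/\sqrt s$ takes values in the unit ball, and
$$\|C_v\|_F^2\le\|C_v\|_{\rm op}\operatorname{tr}C_v\le\frac1{4\eta s}<\frac1{N(\rho-2\eta)} .$$
By Definition 3.2, it follows that
$$\operatorname{tr}A/s=\operatorname{tr}A_v<\rho-2\eta.\tag{2}$$

**Append a strategy.** The map $\psi_t=(\sqrt{1-t}\,\psi,\ \sqrt{ts}\,u)$ is also feasible. We have
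$$\begin{aligned}
\operatorname{tr}A_{\psi_t}&=(1-t)\operatorname{tr}A+ts\,\mathbb E\|\bar u\|^2,\\
\|A_{\psi_t}\|_F^2&=(1-2t)\|A\|_F^2+2ts\,\|\mathbb E[\bar\psi\bar u^\top]\|_F^2+O(t^2),\\
\operatorname{tr}C_{\psi_t}&=(1-t)\operatorname{tr}C+ts\,\mathbb E\|u(Z)\|^2 .
\end{aligned}$$
The derivative of $J(\psi_t)$ at zero is nonpositive, so
$$s\,Q(\bar u,\bar u)\le\eta s\,\mathbb E\|u(Z)\|^2+\operatorname{tr}A-\|A\|_F^2-\eta\operatorname{tr}C\le\eta s+\operatorname{tr}A .$$
Dividing by $s$ and applying (2) proves property 3. $\square$

### B.2 Necessity

*Proof of Theorem 4.2.* Let $v:\mathcal Z\to\mathbb R^n$ attain $N(r)$. For $\Gamma\in\mathbb R^{d\times n}$, define a no-effort strategy $\mu_\Gamma$. On response $z$, the agent draws private noise $\zeta\sim\mathcal N(0,I_d)$ and computes
$$G=\sqrt{1-\eta}\;\Gamma v(z)+\sqrt{1-(1-\eta)\|v(z)\|^2}\;\zeta .$$
She reports $G/\|G\|$, padded with zeros to dimension $D$.

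**Construct the environment.** On each question, draw a fresh $\Gamma$ with i.i.d. standard Gaussian entries, independently of $P$, and set $Y=(\Gamma,P)$. Generate each full-effort signal by applying $\mu_\Gamma$ to a separate hidden draw $\tilde Z\sim P$. The two signals are i.i.d. given $Y$, as required.

Given $(P,\tilde Z)$, the vector $G$ is standard Gaussian. Hence $\mathbb E[h\mid P]=0$ and $V=\mathbb E\|h\|^2$. Joint Gaussianity also gives $\mathbb E[\Gamma_{ab}\mid G,\tilde Z,P]=\sqrt{1-\eta}\,v_b(\tilde Z)\,G_a$. Therefore
$$\mathbb E[h_a\Gamma_{ab}\mid P]=\sqrt{1-\eta}\;\bar v_b\;\mathbb E\frac{G_a^2}{\|G\|}=\sqrt{1-\eta}\;\bar v_b\,\frac{\mathbb E\|G\|}d .$$
The variables $\Gamma_{ab}$ are orthonormal given $P$. Apply Bessel's inequality to each $h_a$, sum over $a\le d$, and average over $P$:
$$V\ge(1-\eta)\gamma_d\,\mathbb E\|\bar v\|^2\ge(1-\eta)\gamma_d\,r .$$

**Compare two datasets.** Let $\mathcal D_0$ be the law of the principal's data, including each $P$, under truth-telling. Let $\mathcal D_1$ be its law when one Gaussian $\Gamma$ is drawn and both agents use $\mu_\Gamma$ on all questions.

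Condition on the $m$ distributions $P$, the principal's samples, and the $2m$ responses fed to $v$. These have the same joint law in both cases. For each coordinate $a\le d$, the $2m$ values of $G_a$ form a centered Gaussian vector, independently over $a$. Call its covariance $\Sigma_0$ or $\Sigma_1$, respectively.

The private noise ensures $\Sigma_0,\Sigma_1\succeq\eta I$. The two matrices agree on entries within one question. The other $4m(m-1)$ entries are zero in $\Sigma_0$. In $\Sigma_1$ they have the form $(1-\eta)\langle v(Z),v(Z')\rangle$, for responses to independent questions. So $E=\Sigma_1-\Sigma_0$ satisfies
$$\mathbb E\|E\|_F^2\le4m^2/N(r).$$
The Kullback–Leibler divergence between the two Gaussians is at most the sum of the divergences in both directions. That sum equals
$$\tfrac12\operatorname{tr}\big[(\Sigma_0^{-1}-\Sigma_1^{-1})E\big]=\tfrac12\big\|\Sigma_0^{-1/2}E\,\Sigma_1^{-1/2}\big\|_F^2\le\frac{\|E\|_F^2}{2\eta^2}.$$
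Sum over the $d$ coordinates and average over the conditioning. Data processing and Pinsker's inequality give
$$\mathrm{TV}(\mathcal D_0,\mathcal D_1)\le\frac m\eta\sqrt{\frac d{N(r)}} .$$

**Fix the strategy.** As a function of the law of the second dataset, the AUC is the expectation of a $[0,1]$-valued function. It equals $1/2$ at $\mathcal D_0$. Its average over $\Gamma$ is therefore at most $1/2+\mathrm{TV}(\mathcal D_0,\mathcal D_1)$, and some fixed $\Gamma$ achieves at most this average. $\square$

### B.3 The Square-Root Law

*Proof of Theorem 4.3.* Let $m$ be the stated upper bound and set $s=\eta^3m^2/320$. Then $s\ge169N(\rho-2\eta)/(320\eta)$, so Theorem 4.1 applies. A no-effort agent loses at least $\eta/2$ in expectation. By Chebyshev's inequality,
$$1-\mathrm{AUC}\le\frac8{\eta^2}\Big(\frac3{\eta m}+\frac{2s}{\eta m^2}\Big)=\frac{24}{\eta^3m}+\frac1{20}\le0.1 .$$

For the lower bound, apply Theorem 4.2 with $r=\rho+2\eta$ and $d=\lceil1/\eta\rceil\le\min(D,2/\eta)$. The environment has $V\ge(1-\eta)^2r\ge\rho$. An AUC of $0.9$ requires
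$$m\ge0.4\,\eta\sqrt{N(r)/d}\ge\eta^{3/2}\sqrt{N(r)}/4.\qquad\square$$

### B.4 General Strategies

*Proof of Proposition 4.5.* On each question, draw $a,b$ independently and uniformly from $[n]$, and let $P=(\delta_a+\delta_b)/2$. In $\mathcal E$, the truth $Y$ is an independent fair bit. A human signal equals $1$ if $Y=1$ and is a uniform sign if $Y=0$. Thus $h=Y$ and $V=1/4$.

Let $S_0$ be the expected score when both agents always report $1$. It is the same in every environment. Fix $f:[n]\to\{\pm1\}$ and use the hypothesis twice.

- In the environment where all human signals equal $1$, having each agent apply $f$ to her cheap signal earns at most $S_0+\epsilon$.
- These reports have the law of truthful reports in a second environment, where $Y=P$ and each human signal is $f$ of a hidden draw from $P$. There, reporting $X_if(Z_i)$ and $X_jf(Z_j)$ earns at most $S_0+2\epsilon$.

The last reports equal $1$ if $f(a)=f(b)$ and are independent uniform signs otherwise.

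Now choose $f$ uniformly. If the multigraph with edges $\{a_q,b_q\}$ is a forest, the indicators $\mathbf 1[f(a_q)=f(b_q)]$ are independent fair bits. Conditional on any such graph, the data have the same law as truthful data in $\mathcal E$.

A union bound over sequences of $k$ distinct oriented edges shows that a cycle of length $k$ has probability at most $(2m/n)^k$. This includes loops and parallel edges. Summing over $k$ gives at most $4m/n$ when $m\le n/4$. For larger $m$ the claim is trivial. $\square$

### B.5 Applications

*Proof of Lemma 5.1.* Let $f_1,\dots,f_R$ be orthonormal eigenfunctions of $T$ with eigenvalues above $t$, where $R=R(t)$. For a feasible $v$, put $M=\sum_a\mathbb E[f_av]\,\mathbb E[f_av]^\top$. Expanding the coordinates of $v$ in the eigenbasis gives $\operatorname{tr}A_v\le t+\operatorname{tr}M$. By Bessel's inequality, $0\preceq M\preceq C_v$. Also, $M$ has rank at most $R$. Hence
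$$\rho-t\le\operatorname{tr}M\le\sqrt R\,\|M\|_F\le\sqrt R\,\|C_v\|_F.\qquad\square$$

*Proof of Corollary 5.2.* By Theorem 4.3 with a small fixed $\eta$, it suffices to show that $N(r)=\Theta(K^\ell)$ for each fixed $r\in(\lambda^{\ell+1},\lambda^\ell)$.

The operator $T$ is the $K$-th tensor power of the one-aspect operator. A product eigenfunction with eigenvalue above $\lambda^{\ell+1}$ has at most $\ell$ nonconstant factors. There are $O(K^\ell)$ of these, so Lemma 5.1 gives the upper bound.

For the lower bound, let $\varphi$ be a one-aspect eigenfunction with eigenvalue $\lambda$, mean zero and variance one. Define
$$x(z)=(\varphi(z_1),\dots,\varphi(z_K)),\qquad w=\frac x{\max(\sqrt K,\|x\|)},\qquad v=w^{\otimes\ell}.$$
Then $\|v\|\le1$. By the law of large numbers and bounded convergence,
$$\operatorname{tr}A_v=\mathbb E\langle w(Z_i),w(Z_j)\rangle^\ell\to\lambda^\ell>r.$$
For independent questions, $\langle x(Z),x(Z')\rangle$ is a sum of $K$ i.i.d. bounded centered variables. Thus
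$$\|C_v\|_F^2\le K^{-2\ell}\,\mathbb E\langle x(Z),x(Z')\rangle^{2\ell}=O(K^{-\ell}).\qquad\square$$

**An explicit embedding.** Let $t=\lambda^{\ell+1}$, and take $\psi=(f_a/\sqrt{\lambda_a})_a$ over the eigenpairs of $T$ with $\lambda_a>t$. Then $A_\psi=I$ and $C_\psi\preceq I/t$. Moreover,
$$Q(\bar u,\bar u)=\sum_{\lambda_a\le t}\lambda_a\|\mathbb E[f_au]\|^2\le t.$$
So the properties in Lemma B.1 hold with $\eta=\min(t/4,\rho-t)$ and $s=R(t)/t$. This embedding attains $O(K^{\ell/2})$ without training.

*Proof of Corollary 5.3.* Put $t=\rho/2$ and $\ell=\lfloor1/(t\sigma^2)\rfloor$. For $f:\mathcal Z\to\mathbb R$, let $F(\xi)=\mathbb E[f(Z)\mid\xi]$. As a function of the center $\Psi(\xi)$, this mean has gradient $\mathbb E[f(Z)\zeta\mid\xi]/\sigma$. Bessel's inequality and the Lipschitz bound on $\Psi$ give
$$\mathbb E\|\nabla F\|^2\le\mathbb Ef^2/\sigma^2.$$

Suppose $R(t)>\binom{K+\ell}\ell$. Then some nonzero $f$ in the span of the eigenfunctions with eigenvalue above $t$ has $F$ orthogonal to all polynomials of degree at most $\ell$. The Hermite expansion of $F$ yields
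$$(\ell+1)\,\mathbb EF^2\le\mathbb E\|\nabla F\|^2\le\frac{\mathbb Ef^2}{\sigma^2}<\frac{\mathbb EF^2}{t\sigma^2},$$
which contradicts the choice of $\ell$. So $R(t)\le(K+1)^\ell$. Now apply Lemma 5.1 and Theorem 4.3 with a small fixed $\eta<\rho/4$. $\square$

### B.6 The Factor $\gamma_D$

Fix $D$ and $\gamma\in(\gamma_D,1]$. We construct LLMs with $N(r)\to\infty$ while $m^*(\gamma r)$ stays bounded. This proves Remark 4.4.

Choose $0<r<\lambda<1$ with $\lambda\gamma_D+\lambda^2<\gamma r$. Let a response be a coordinatewise quantization of $G=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\zeta\in\mathbb R^K$, where the standard Gaussian $\xi$ belongs to the question and $\zeta$ is fresh. For a fine enough fixed quantization, one aspect has second eigenvalue above $r$. The construction in Corollary 5.2 with $\ell=1$ then gives $N(r)=\Omega(K)$.

Let $u$ take values in the unit ball of $\mathbb R^D$, and view it as a function of $G$. Its degree-one Hermite coefficients satisfy
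$$\|\mathbb E[uG^\top]\|_F\le\max_{\|B\|_F=1}\mathbb E\|BG\|\le\max_{\beta\ge0,\ \sum_a\beta_a=1}\mathbb E\Big(\sum_{a\le D}\beta_ag_a^2\Big)^{1/2}=\sqrt{\gamma_D},$$
where the $g_a$ are i.i.d. standard Gaussians. The last step uses concavity and symmetry in $\beta$.

For the constant embedding $\psi\equiv1$, the Hermite expansion now gives $Q(\bar u,\bar u)\le\lambda\gamma_D+\lambda^2<\gamma r$. The properties in Lemma B.1 therefore hold at level $\gamma r$, with $s=1$ and a small $\eta$ independent of $K$. The proof of Theorem 4.1 and Chebyshev's inequality show that a bounded number of questions suffices. $\square$
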